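# Asymptotic sufficiency of separate maximum likelihood fits in the proportional hazards model with prospective doubly-censored data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ensemble methods maximize each factor of a likelihood separately and combine the results. We ask whether the separate fits retain all the information in the data when they share an infinite-dimensional parameter and estimate it at different rates. For the proportional hazards model with prospective doubly-censored data, we show that asymptotically they do. From the current status fit and the Cox–Breslow fit of each of $K$ cohorts of size $n$, all the records can be regenerated with total variation error $n^{-1/6}$, up to a power of $\log n$. The number of cohorts may be any fixed power of $n$. The baseline hazard must be bounded above and away from zero, but need not be continuous. We assume that the law of the entry age, censoring age and covariates is known and satisfies boundedness and positivity conditions, and that the current status fit is computed on a bounded grid of mesh $1/n$. If the entry age has a Lipschitz log density, the exponent $1/6$ is exact for regenerating the conditional law of the records, and the current status fit alone is not sufficient even for the current status data. Under the assumptions of the upper bound, every estimator of the regression parameter or baseline cumulative hazard, and every variable selection rule, has an asymptotically equivalent randomized version that uses only the separate fits.

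*Some key words*: Asymptotic sufficiency; Broken sample; Current status data; Likelihood factorization; Meta-analysis; Prospective cohort study.

## 1. INTRODUCTION

Combining estimators in place of data has a classical justification. In a regular parametric model the maximum likelihood estimator is asymptotically sufficient, as Fisher (1922) anticipated and Wald (1943) and Le Cam (1956) made precise. Cox (2001) combined the maximizers of the factors of a parametric likelihood by generalized least squares. Lin & Zeng (2010) showed that pooling study estimators of a common finite-dimensional parameter loses no efficiency when each study has its own nuisance parameter.

Shin et al. (2020) carried the idea to semiparametric likelihoods whose factors share a nuisance function. In their main example, a cohort is examined at entry and the event-free subjects are then followed. The proportional hazards likelihood is the product of a current status likelihood and a left-truncated right-censored likelihood, each of which is easy to maximize. They combined the two regression estimators, kept the number of components fixed, and left open whether the baseline cumulative hazard can be estimated optimally from the component estimators. The classical justification is not available here. The current status estimator of that function is a step function converging at rate $n^{1/3}$ (Huang, 1996), and it conceals how the observations are arranged within each step.

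Related work mostly concerns particular targets. Kim et al. (2010) and Su & Wang (2016) studied full likelihood estimation with doubly-censored data. Li & Li (2025) estimated a survival probability efficiently from right-censored and current status samples. These methods use individual records. Söhl (2015) proved that the Grenander estimator is efficient uniformly over classes of linear functionals. Banerjee et al. (2019) showed that averaging isotonic estimators across subsamples improves pointwise risk but worsens maximal risk. Reiß & Selk (2017) proved that a nonparametric maximum likelihood estimator is exactly sufficient in a Poisson boundary model, where the factorization criterion applies directly. None of these papers addresses the sufficiency of separate fits to a factorized likelihood.

We prove that the two fits in the model of Shin et al. (2020) are jointly asymptotically sufficient for the regression parameter and the whole baseline hazard. The result requires a known design law, the regularity conditions of Section 3.2 and a discretized current status fit. It requires no smoothness of the hazard, and the error does not grow with the number of cohorts as long as that number is polynomial in the cohort size. Within this setting it answers their question for all targets and all bounded loss functions at once. Under a Lipschitz condition on the entry density we give a matching lower bound, up to logarithms.

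The result cannot be obtained one factor at a time, because under the same Lipschitz condition the current status fit is not sufficient for its own factor. What that fit discards concerns the variation of the cumulative hazard over short age intervals, and follow-up determines this variation much more accurately. Two difficulties arise in turning this observation into a proof. The two components come from the same subjects, and one must control the conditional law of the data given a nonregular estimator. We handle the first with a bound from the broken sample problem, and the second with an exact product representation of the conditional law.

## 2. ENSEMBLE FRAMEWORK

### 2.1. *Insufficiency*

Let the data $X$ have law $P_\theta$, $\theta\in\Theta$, and let $\mathcal T$ be the collection of component estimators. Write $\|P-P'\|=\sup_E|P(E)-P'(E)|$. Following Le Cam (1974), apart from normalization, define the insufficiency of $\mathcal T$ as
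$$
\iota(\mathcal T;X)=\inf_Q\sup_{\theta\in\Theta}E_\theta\|P_\theta(\cdot\mid\mathcal T)-Q(\cdot\mid\mathcal T)\|,
$$
where $Q$ ranges over Markov kernels that do not depend on $\theta$. We call $\mathcal T$ asymptotically sufficient if $\iota(\mathcal T;X)\to0$. The following consequences are standard.

**PROPOSITION 1.** *Suppose that a kernel $Q$ makes the supremum above at most $\epsilon$, and draw $X^*$ from $Q(\cdot\mid\mathcal T)$.*

(i) *For every statistic $\phi$ and every $\theta$, the laws of $\phi(X^*)$ and $\phi(X)$ are within $\epsilon$ in total variation.*

(ii) *For every prior $\Pi$ on $\Theta$, $E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid\mathcal T)\|\le2\epsilon$, with expectation under the prior predictive law.*

### 2.2. *The Role of the Nuisance Estimators*

We keep the component estimators of the nuisance parameter in $\mathcal T$. In general they are needed even for inference about the parameter of interest. Suppose that two independent components, $k=1,2$, each consist of independent $N(\beta,1)$ and $N\{\Lambda+(-1)^k\beta,1\}$ observations. Each has efficient information 1 for $\beta$, whereas the pair has efficient information 4. Thus uncorrelated scores do not by themselves make efficient informations add, and we do not use the additivity asserted in Proposition 1 of Shin et al. (2020).

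## 3. PROSPECTIVE DOUBLY-CENSORED DATA

### 3.1. *Model and Likelihood Factorization*

Rescale age so that observation takes place in $[0,1]$; the event may have occurred before age 0. A subject has entry age $C$, censoring age $R$ with $C\le R\le1$, covariate $x\in\mathbb R^p$ and failure age $T$. Given $x$, $T$ is independent of $(C,R)$ and
$$
\mathrm{pr}(T>t\mid x)=\exp\{-H(t)e^{\beta^{\rm T}x}\},\qquad H(t)=H(0)+\int_0^th(s)\,ds\qquad(0\le t\le1).
$$
For a fixed $L\ge2$, the parameter $\theta=(\beta,H)$ ranges over
$$
\Theta=\{\theta:\ |\beta|_\infty\le L,\ \ 1/L\le H(0)\le L,\ \ h\text{ measurable},\ \ 1/L\le h\le L\}.
$$

Put $\delta=I(T\le C)$, $\nu=I(T\le R)$ and $Y=\min(T,R)$. The baseline record $(C,x,\delta)$ is always observed, and $(Y,\nu)$ is observed if $\delta=0$. A subject with $\delta=1$ is called prevalent. If $\delta=0$ and $\nu=1$, we call $Y$ an event age.

Let $\ell(\delta,u)=\delta\log\{1-\exp(-e^u)\}-(1-\delta)e^u$, which is concave in $u$, and let $f=\log H$. The log likelihood of $n$ independent subjects is the sum of
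$$
l^{\rm CS}(\theta)=\sum_{i=1}^n\ell\{\delta_i,f(C_i)+\beta^{\rm T}x_i\},
$$
$$
l^{\rm LTRC}(\theta)=\sum_{i=1}^n(1-\delta_i)\big[\nu_i\{\log h(Y_i)+\beta^{\rm T}x_i\}-e^{\beta^{\rm T}x_i}\{H(Y_i)-H(C_i)\}\big].
$$
The data $X$ consist of $K$ independent cohorts of size $n$. We write $N=Kn$ and assume $1\le K\le n^A$ for a fixed $A$. Shin et al. (2020) considered one cohort.

### 3.2. *Conditions and Component Estimators*

The law of $(C,R,x)$, called the design law, is common to the cohorts, free of $\theta$ and treated as known. The case $p=0$ is allowed.

*Condition* 1. The covariate satisfies $|x|\le L$, and the eigenvalues of $\mathrm{var}(x)$ are at least $1/L$.

*Condition* 2. The density of $C$ given $x$ lies between $1/L$ and $L$ on $[0,1]$.

*Condition* 3. We have $\mathrm{pr}\{R\ge\min(C+1/L,1)\mid C,x\}\ge1/L$. On $[0,1)$, the law of $R$ has a density bounded by $L$.

The next condition is used only for lower bounds.

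*Condition* 4. The log density of $C$ given $x$ is Lipschitz in age, with constant $L$.

For example, Conditions 2–4 hold if $C$ is uniform and independent of $x$, and $R=\min(C+1/2,1)$.

Fix an integer $M\ge2L$ and let $\mathbb G=n^{-1}\mathbb Z\cap[-M,M]$. A grid function is a nondecreasing $\mathbb G$-valued function that is constant on each cell $((j-1)/n,j/n]$. The current status fit $(\hat\beta,\hat f)$ of a cohort maximizes $l^{\rm CS}$ over $\mathbb G^p$ and the grid functions. Ties are resolved by taking the lexicographically first $\hat\beta$ and then the smallest $\hat f$, which exists by Lemma 2 below.

For $j=0,1$, let
$$
S_j(t,b)=\sum_i(1-\delta_i)I(C_i<t\le Y_i)\,x_i^{\otimes j}e^{b^{\rm T}x_i}.
$$
The follow-up fit is $(\tilde\beta,\tilde H)$. Here $\tilde\beta$ is the lexicographically first maximizer of the left-truncated partial likelihood over $[-M,M]^p$, and Breslow's estimator $\tilde H$ jumps by $1/S_0(\tau,\tilde\beta)$ at each event age $\tau$.

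The statistic $\mathcal T$ lists $(\hat\beta,\hat f,\tilde\beta,\tilde H)$ for the $K$ cohorts. Computing it does not require the design law. The event ages can be read from $\tilde H$, but the entry ages and covariates of the prevalent subjects enter $\mathcal T$ only through $(\hat\beta,\hat f)$.

### 3.3. *Reconstruction of the Data*

We construct a pilot estimator from $\mathcal T$ and substitute it into the conditional law of the data, a device used by Le Cam (1974).

Put $\lambda=\log n$ and $d^2(\theta,\theta^*)=|\beta^*-\beta|^2+\int_0^1(f^*-f)^2$. For an interval $I=(s,t]$, let $\mu_\theta(I)$ be the probability that a subject has an event age in $I$, and set
$$
\varepsilon(I)=\lambda^3\{(t|I|/N)^{1/2}+1/N\}.
$$
Let $k_0=\lceil K/2\rceil$, and let $\hat\mu$ be the empirical version of $\mu_\theta$ in cohorts $1,\ldots,k_0$.

First, fix a finite $N^{-1}$-net of $\Theta$ in the norm $|\beta|+\|H\|_\infty$. Retain the points $\theta^*$ of the net for which $|\hat\mu(I)-\mu_{\theta^*}(I)|\le\varepsilon(I)$ for all $I$. Divide the range of $\{\beta,H(0)\}$ into cubes of side $1/N$, and keep the first retained point in each cube, if there is one. These $O(N^{p+1})$ points are the candidates. They depend only on the event ages.

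Second, discard the candidates at $d$-distance more than $\lambda n^{-1/3}$ from the current status fit of cohort $K$. Among the rest, let $\check\theta$ maximize the probability of the observed current status fits of cohorts $k_0,\ldots,K$. If no candidate remains, let $\check\theta$ be a fixed point of $\Theta$.

Finally, draw $X^*$ from $P_{\check\theta}(\cdot\mid\mathcal T)$. The laws $P_\theta$ are mutually absolutely continuous, so we define all their conditional laws by reweighting one fixed version by the likelihood.

### 3.4. *Theoretical Properties*

Constants below depend only on $L$, $M$, $p$ and $A$. Proofs are in the Supplementary Material.

**THEOREM 1 (ASYMPTOTIC SUFFICIENCY).** *Under Conditions* 1–3, *there is a constant $\kappa$ such that, for all large $n$ and all $K\le n^A$,*
$$
\iota(\mathcal T;X)\le\sup_{\theta\in\Theta}E_\theta\|P_\theta(\cdot\mid\mathcal T)-P_{\check\theta}(\cdot\mid\mathcal T)\|\le n^{-1/6}(\log n)^\kappa .
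$$

**THEOREM 2 (EXACT EXPONENT).** *Under Conditions* 1–4, *there is a constant $c>0$ such that, for all large $n$ and all $K\le n^A$, $\iota(\mathcal T;X)\ge cn^{-1/6}$. Moreover, some prior on $\Theta$ satisfies $E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid\mathcal T)\|\ge cn^{-1/6}$.*

The exponent has a simple informal explanation. A step of $\hat f$ has length about $n^{-1/3}$. Over such an interval, follow-up determines the increment of $H$ with squared error about $n^{-1/3}/N$. Each of the $N$ subjects contributes this amount to the variance of the conditional log likelihood ratio, so the total is $n^{-1/3}$ for any $K$.

Theorem 1 and Proposition 1 give the following.

**COROLLARY 1.** *Under Conditions* 1–3, *for all large $n$ and $K\le n^A$, the laws of $\phi(X^*)$ and $\phi(X)$ are within $n^{-1/6}(\log n)^\kappa$ for every statistic $\phi$ and every $\theta\in\Theta$. For every prior on $\Theta$, the expected total variation distance between the posteriors given $\mathcal T$ and given $X$ is at most twice this amount.*

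One may take $\phi$ to be the full maximum likelihood estimator of $(\beta,H)$, a confidence band for $H$, or a penalized estimator together with its selected model. Any limit distribution, asymptotic coverage or selection consistency that $\phi(X)$ has along a sequence in $\Theta$ is shared by $\phi(X^*)$. In this sense optimal estimation of the nuisance function is attainable from the component estimators, even when $K$ is much larger than $n$.

Both fits are needed.

**PROPOSITION 2.** *Under Conditions* 1–4, *the following are bounded away from zero for large $n$ and $K\le n^A$:*

(i) *the insufficiency of the current status fits for the baseline records;*

(ii) *the insufficiency of the follow-up fits for $X$.*

## 4. DISCUSSION

Theorem 1 describes what can be achieved from the component fits. The reconstruction is not meant as a practical algorithm, and the theorem does not say that a weighted average of the fits is efficient. A fast combination rule with the same guarantee remains to be found.

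The reconstruction uses the design law. The result is therefore sufficiency for $(\beta,H)$ at each fixed design law, uniformly over those satisfying Conditions 1–3. We have not shown that a single kernel serves all design laws.

The power of the logarithm in Theorem 1 has not been optimized. Theorem 2 concerns conditional laws and posteriors, and it leaves open whether the unconditional law of $X$ can be imitated at a faster rate.

## SUPPLEMENTARY MATERIAL

### S1. *Conventions and Preliminary Results*

All statements hold for large $n$, uniformly in $\theta\in\Theta$ and $K\le n^A$. Probabilities refer to $P_\theta$ unless stated otherwise. The letter $c$ denotes a positive constant that may change.

We write $a\lesssim b$ if $a\le\lambda^cb$. When this symbol occurs in a hypothesis or definition, its exponent is fixed first and later exponents may depend on it. An event holds with overwhelming probability if its complement has probability $O(n^{-a})$ for every $a$. This property is preserved by intersections of polynomially many events with uniform bounds.

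Let $\alpha(P,P')=\int(dP\,dP')^{1/2}$, so that $\|P-P'\|^2\le1-\alpha^2$. Let $\|Z\|_\psi=\inf\{\sigma:Ee^{|Z|/\sigma}\le2\}$. We use three facts about this norm; for the underlying inequalities see Vershynin (2018, Sections 2.7 and 2.8).

(F1) Centring changes the norm by at most a constant factor. Independent centred variables satisfy $\|\sum Z_j\|_\psi^2\le c\sum\|Z_j\|_\psi^2$. A centred sum of independent terms bounded by $B$, with total variance $V$, has norm $O(B+V^{1/2})$. So does a centred Poisson integral with integrand bounded by $B$ and variance $V$.

(F2) If $Ee^{|Z|/\sigma}\le\exp(\lambda^c)$, then $\|Z\|_\psi\lesssim\sigma$, by Jensen's inequality. Hence each of the following costs at most a power of $\lambda$: taking a maximum of polynomially many variables; conditioning on an event of probability at least $\exp(-\lambda^2)$; and changing measure by a density with second moment at most $n^c$.

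(F3) If $dP'/dP\propto e^Z$ and $\|Z\|_\psi\le\sigma$ under $P$, with $\sigma$ small enough, then $\alpha(P,P')\ge\exp(-c\sigma^2)$. Indeed, after centring $Z$, we have $\alpha=Ee^{Z/2}/(Ee^Z)^{1/2}\ge(Ee^Z)^{-1/2}$.

*Proof of Proposition* 1. The laws of $(\mathcal T,X)$ and $(\mathcal T,X^*)$ are within $\epsilon$, which gives (i). For (ii), the laws of $(\theta,\mathcal T,X)$ and $(\theta,\mathcal T,X^*)$ are within $\epsilon$. Under the second, $\theta$ has conditional law $\Pi(\cdot\mid\mathcal T)$. Keeping this conditional law and replacing the law of $(\mathcal T,X^*)$ by that of $(\mathcal T,X)$ costs at most another $\epsilon$. The distance of the resulting law from the first is the required expectation. ∎

Let $e_i$ be the event age of subject $i$, with $e_i=*$ if there is none. The next lemma says that the unlabelled event ages of a cohort carry little information about its baseline records. The cycle calculation is taken from work on the broken sample problem (Bai & Hsing, 2005; Jiao et al., 2025).

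**LEMMA 1.** *The joint law of the baseline records and the set of event ages of a cohort has a density, relative to the product of its two marginals, with second moment at most $n^c$.*

*Proof.* Write $z=(C,x,\delta)$. Relative to Lebesgue measure plus a unit mass at $*$, the conditional density $k(e\mid z)$ is bounded. Put $k(e)=Ek(e\mid z)$ and $r(z,e)=k(e\mid z)/k(e)$. Under the product of the marginals,
$$
\chi=Er^2=\int\frac{E\{k(e\mid z)^2\}}{k(e)}\,de\le2\sup_{e,z}k(e\mid z)=O(1).
$$
The operator $\mathcal R$ with kernel $r$ is a conditional expectation, and hence a contraction. Thus $\mathrm{tr}(\mathcal R\mathcal R^*)^j\le\chi$ for all $j\ge1$.

After a uniform random permutation of the $e_i$, the density is $(n!)^{-1}\sum_\pi\prod_ir(z_i,e_{\pi(i)})$. Expanding its square and integrating gives
$$
\frac1{n!}\sum_\pi\ \prod_{\text{cycles }\gamma\text{ of }\pi}\mathrm{tr}(\mathcal R\mathcal R^*)^{|\gamma|}\le\frac1{n!}\sum_\pi\chi^{\#\text{cycles}(\pi)}=\prod_{j=1}^n\frac{\chi+j-1}j\le n^c.\qquad∎
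$$

### S2. *Structure of the Component Fits*

This section concerns one cohort. For $b\in\mathbb G^p$ and $a\in\mathbb G$ with $a<M$, put
$$
g_i(a,b)=n\{\ell(\delta_i,a+1/n+b^{\rm T}x_i)-\ell(\delta_i,a+b^{\rm T}x_i)\},\qquad\Gamma_{a,b}(t)=\sum_{C_i\le t}g_i(a,b).
$$
By concavity, $g_i$ decreases in $a$. A block of a grid function is a maximal interval on which it is constant, and a segment is a nonempty union of consecutive cells. The next lemma is a grid version of the usual characterization of isotonic estimators (Groeneboom & Wellner, 1992).

**LEMMA 2.** *Fix $b$ and any finite sample. For a grid function $f_0$, the following are equivalent.*

(i) *The function $f_0$ is the smallest maximizer of $l^{\rm CS}$ at $b$.*

(ii) *For each $a<M$, the length $t_a$ of $\{f_0\le a\}$ is the last minimizer of $\Gamma_{a,b}$ on $\{0,1/n,\ldots,1\}$.*

(iii) *For every block $B$, with level $a$, every initial segment $I$ of $B$ and every final segment $I'$ of $B$,*
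$$
\sum_{C_i\in I}g_i(a-1/n,b)>0\quad\text{if }a>-M,\qquad\sum_{C_i\in I'}g_i(a,b)\le0\quad\text{if }a<M.\tag{1}
$$

*Exactly one grid function has these properties.*

*Proof.* The log likelihood is a constant minus $n^{-1}\sum_{a<M}\Gamma_{a,b}(t_a)$. For $a'>a$, the function $\Gamma_{a',b}-\Gamma_{a,b}$ is nonincreasing. The last minimizers are therefore nondecreasing in $a$ and define a grid function. This proves existence, uniqueness and the equivalence of (i) and (ii).

The block at level $a$ is $(t_{a-1/n},t_a]$, with endpoints 0 and 1 at the extreme levels, so (ii) implies (iii). Conversely, assume (iii). For a grid point $t>t_a$, the interval $(t_a,t]$ is a union of initial segments of blocks with levels above $a$. Monotonicity of $g_i$ gives $\Gamma_{a,b}(t)>\Gamma_{a,b}(t_a)$. For $t<t_a$, the interval $(t,t_a]$ is a union of final segments of blocks with levels at most $a$, so $\Gamma_{a,b}(t)\ge\Gamma_{a,b}(t_a)$. ∎

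Write $\dot\ell=\partial\ell/\partial u$ and $\dot\ell_i=\dot\ell\{\delta_i,\hat f(C_i)+\hat\beta^{\rm T}x_i\}$. Call a block extreme if its level is $\pm M$. The summands in (1) differ from $\dot\ell_i$ by $O(1/n)$. Also, moving a coordinate of $\hat\beta$ by $\pm1/n$ cannot increase the likelihood. Hence, if $|\hat\beta|_\infty<M$,
$$
\sum_{B\text{ not extreme}}\Big|\sum_{C_i\in B}\dot\ell_i\Big|+\Big|\sum_i\dot\ell_ix_i\Big|=O(1).\tag{2}
$$

Let $P^\circ$ be the law of the baseline records when the sample size is Poisson with mean $n$. For a value $v=(\hat\beta,\hat f)$ of the fit, let $E_B$ be the event (1) for its block $B$, and put $E_v=\bigcap_BE_B$. Let $F_v\subset E_v$ be the event that the sample size is $n$ and the fit is $v$.

Under $P^\circ(\cdot\mid E_v)$, the records in different blocks are independent. This parallels the conditional independence of Brownian excursions from the concave majorant (Groeneboom, 1983). The law $P^\circ(\cdot\mid F_v)$ is the law of the baseline records given the fit.

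We call $v$ typical if:

(a) $d(v,\theta)\le A_1n^{-1/3}$, for a suitable constant $A_1$;

(b) every block has length $\lesssim n^{-1/3}$;

(c) $P^\circ(E_B)\ge\exp(-\lambda^2)$ for every block, and $P^\circ(F_v\mid E_v)\ge\exp(-\lambda^2)$.

Put $y=1/\lceil n^{1/3}\rceil$ and $\zeta_i=\min(1,n^{-1/2}/C_i)$. Let $t^-$ be the last event age of the cohort that does not exceed $t$, or 0 if there is none. We call the follow-up fit typical if:

(d) $|\tilde\beta-\beta|\lesssim n^{-1/2}$;

(e) $\sup_{t\ge y}|\tilde H(t)-\tilde H(y)-H(t)+H(y)|\lesssim n^{-1/2}$;

(f) $\sup_t(t-t^-)\lesssim n^{-1/2}$ and $\sum_iE(\zeta_i\mid e_i)\lesssim n^{1/2}$.

For given $\theta$, all six are properties of $\mathcal T$.

The measure $\mu_\theta$ has density $hs_\theta$, where
$$
s_\theta(t)=n^{-1}ES_0(t,\beta)=E\big[I(C<t\le R)\,e^{\beta^{\rm T}x}\exp\{-H(t)e^{\beta^{\rm T}x}\}\big].
$$
Conditions 1–3 imply that $s_\theta$ is Lipschitz and that
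$$
t/c\le s_\theta(t)\le ct,\qquad|s_{\theta^*}(t)-s_\theta(t)|\le ct\{|\beta^*-\beta|+|H^*(t)-H(t)|\}.\tag{3}
$$

**LEMMA 3.** *Both fits are typical with overwhelming probability.*

*Proof.* (a) Consider the baseline densities indexed by $[-M,M]^p$ and by nondecreasing functions bounded by $M$. By Conditions 1 and 2, their Hellinger distance is equivalent to $d$. Their bracketing entropy at scale $u$ is $O(1/u)$ (van der Vaart & Wellner, 1996, Theorem 2.7.5).

We use Theorem 1 of Wong & Shen (1995). It states that, if the bracketing entropy integral up to a constant multiple of $\epsilon$ is at most a small constant times $n^{1/2}\epsilon^2$, then with probability at least $1-4\exp(-cn\epsilon^2)$ every density at Hellinger distance at least $\epsilon$ from the truth has likelihood ratio at most $\exp(-cn\epsilon^2)$. This applies when $\epsilon$ is a large multiple of $n^{-1/3}$. Rounding $\theta$ to the grid changes $l^{\rm CS}$ by $O(1)$, so the fit has log likelihood ratio at least $-O(1)$. This proves (a).

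(b) On an extreme block, $|\hat f-f|\ge1$, so its length is $O(n^{-2/3})$ by (a). Consider any other block $(s,t]$, with level $a$ and at least $\lceil n^{2/3}\rceil$ cells. Let $I'$ consist of its last $\lceil n^{2/3}\rceil$ cells. By (1), $\sum_{C_i\in I'}\dot\ell_i\le O(1)$.

By Bernstein's inequality, the sums $\sum_{C_i\in I'}\dot\ell(\delta_i,a+b^{\rm T}x_i)$ are within $\lesssim n^{1/3}$ of their means, simultaneously over all such segments and all grid values of $(a,b)$. If $f(t)-a\ge\lambda n^{-1/3}$, then by (a) the true linear predictor exceeds the fitted one by at least $\{f(t)-a\}/2$ on $I'$. The mean is then at least $cn^{2/3}\{f(t)-a\}$. Thus $f(t)-a\lesssim n^{-1/3}$. The initial segment similarly gives $a-f(s)\lesssim n^{-1/3}$. Since $f'\ge1/(2L^2)$, (b) follows.

(c) Probabilities at sample size $n$ are at most $O(n^{1/2})$ times their Poisson counterparts. There are polynomially many triples $(B,a,b)$. So, with overwhelming probability, no event $E_B$ of Poisson probability below $\exp(-\lambda^2)$ occurs.

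By Lemma 2, the events $E_v$ with a given regression coefficient are disjoint, so $\sum_vP^\circ(E_v)\le|\mathbb G|^p$. The values of $v$ that violate the second inequality in (c) therefore have total probability at most $n^c\exp(-\lambda^2)$.

(d) The partial likelihood score at $\beta$ is a martingale over the successive events, with at most $n$ bounded increments. By Azuma's inequality it is $\lesssim n^{1/2}$.

Consider the subjects who are at risk throughout $(1/(2L),1/L]$. By Conditions 1–3 and Hoeffding's inequality, the sum of $(1,x_i^{\rm T})^{\rm T}(1,x_i^{\rm T})$ over these subjects has smallest eigenvalue at least $cn$. Also, at least $cn$ events occur in that interval. At each of them, the weighted covariance of $x$ in the risk set has eigenvalues bounded below, uniformly on $[-M,M]^p$. The log partial likelihood is thus strongly concave with modulus $cn$, which gives (d).

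(e) Hoeffding's inequality, (3) and (d) give
$$
\Big|\frac{ns_\theta(t)}{S_0(t,\tilde\beta)}-1\Big|\lesssim\frac{n^{-1/2}}t\qquad(t\ge y).
$$
By Bernstein's inequality, the sum of $(n\tau^2)^{-1}$ over event ages $\tau>y$ is $\lesssim1$. Hence $\tilde H(t)-\tilde H(y)$ is within $\lesssim n^{-1/2}$ of $\sum_{y<\tau\le t}\{ns_\theta(\tau)\}^{-1}$. This is a sum over subjects of independent terms of size $O(n^{-2/3})$, with mean $H(t)-H(y)$ and variance $O(\lambda/n)$. Bernstein's inequality and monotonicity in $t$ give (e).

(f) By (3), an interval of length $\lambda n^{-1/2}$ has $\mu_\theta$-measure at least $c\lambda^2/n$. It therefore contains an event age with overwhelming probability. The second quantity in (f) is a sum of independent variables in $[0,1]$ with total mean $O(\lambda n^{1/2})$. ∎

### S3. *Conditional Likelihood Ratios and the Pilot Estimator*

Let $\mathcal N(\theta)$ be the set of $\theta^*\in\Theta$ such that $|\mu_{\theta^*}(I)-\mu_\theta(I)|\le2\varepsilon(I)$ for all $I$. Put
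$$
G=H^*-H,\qquad\rho=\rho(\theta^*)=|\beta^*-\beta|+\|G\|_\infty+N^{-1/2}.
$$

**LEMMA 4.** *If $\theta^*\in\mathcal N(\theta)$, then for $0\le s<t\le1$,*
$$
|G(t)-G(s)|\lesssim\rho\,(t-s)+\Big(\frac{t-s}{Nt}\Big)^{1/2},\tag{4}
$$
$$
\rho\lesssim N^{-1/2}+|\beta^*-\beta|+\min_t|G(t)|\lesssim N^{-1/2}+d(\theta,\theta^*).\tag{5}
$$

*Proof.* We show that
$$
|G(t)-G(s)|\le c\lambda^4\Big(\frac{t-s}{Nt}\Big)^{1/2}+c\int_s^t(|\beta^*-\beta|+|G|).\tag{6}
$$
First let $s\ge t/2$. If $Nt(t-s)\le1$, use $|G(t)-G(s)|\le L(t-s)$. Otherwise use the identity
$$
dG=\frac{d(\mu_{\theta^*}-\mu_\theta)}{s_\theta}-h^*\,\frac{s_{\theta^*}-s_\theta}{s_\theta}\,dt.
$$
On $(s,t]$, the supremum and the variation of $1/s_\theta$ are $O(1/t)$. Integration by parts bounds the integral of the first term by $c\,\varepsilon\{(s,t]\}/t$, and (3) bounds the second. This gives (6) with $\lambda^3$ in place of $\lambda^4$.

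If $s<t/2$, split the part of $(s,t]$ above $N^{-1/2}$ into $O(\lambda)$ intervals of the preceding kind. The remaining part contributes at most $LN^{-1/2}$. This proves (6), and hence (4). Gronwall's inequality, applied on both sides of a minimizer of $|G|$, gives (5). ∎

**LEMMA 5.** *Let $v$ be typical, and let $\theta^*\in\mathcal N(\theta)$ be fixed with $\rho\lesssim n^{-1/3}$. There is a constant $m=m(v,\theta,\theta^*)$ such that, conditionally on the current status fit being $v$,*
$$
\|l^{\rm CS}(\theta^*)-l^{\rm CS}(\theta)-m\|_\psi\lesssim n^{1/6}\rho+n^{1/3}N^{-1/2}.
$$

*Proof.* Let $u$, $u^*$ and $\hat u$ be the linear predictors under $\theta$, $\theta^*$ and $v$. Let $t_B$ be the right endpoint of block $B$. Put $a_B=(f^*-f)(t_B)$, except that $a_B=0$ for an extreme block. For a record with $C\in B$, define
$$
\varphi(C,x,\delta)=\ell(\delta,u^*)-\ell(\delta,u)-\dot\ell(\delta,\hat u)\{a_B+(\beta^*-\beta)^{\rm T}x\}.
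$$
By (2), on $F_v$ the log likelihood ratio equals $\sum_i\varphi(C_i,x_i,\delta_i)+O(\rho)$.

The function $f^*-f=\log(1+G/H)$ also satisfies (4). Taylor expansion, (a) and (b) therefore give
$$
\sup_{C\in B}|\varphi|\lesssim\rho\Big(\sup_B|\hat f-f|+n^{-1/3}\Big)+\Big(\frac{|B|}{Nt_B}\Big)^{1/2}.
$$
This holds for extreme blocks too, since there $|\varphi|=O(\rho)$ and $|\hat f-f|\ge1$. Because $f$ is Lipschitz,
$$
\sum_B|B|\sup_B|\hat f-f|^2\le2\int(\hat f-f)^2+c\sum_B|B|^3\lesssim n^{-2/3}.
$$
Also $\sum_B|B|/t_B\le1+\lambda$. It follows that
$$
\sum_Bn|B|\sup_{C\in B}\varphi^2\lesssim n^{1/3}\rho^2+n^{2/3}/N.\tag{7}
$$

Since $n|B|\ge1$, (F1) shows that the centred sum of $\varphi$ over block $B$ has norm $O\{(n|B|)^{1/2}\sup_{C\in B}|\varphi|\}$ under $P^\circ$. By (c) and (F2), conditioning on $E_B$ and centring again costs only a power of $\lambda$. Given $E_v$, the block sums are independent, so (F1) and (7) bound the norm of their centred total. Conditioning further on $F_v$ costs one more power of $\lambda$. ∎

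**LEMMA 6.** *With overwhelming probability, $\check\theta$ is a candidate, belongs to $\mathcal N(\theta)$, and satisfies $\rho(\check\theta)\lesssim N^{-1/2}$.*

*Proof.* The pilot depends on the event ages of cohorts $1,\ldots,k_0$ and the baseline records of cohorts $k_0,\ldots,K$. Only cohort $k_0$ contributes to both. By Lemma 1 and the Cauchy–Schwarz inequality, it suffices to prove the claim when these two inputs are independent.

By (3) and Bernstein's inequality on a grid of mesh $1/N$, with overwhelming probability $|\hat\mu(I)-\mu_\theta(I)|\le\varepsilon(I)/2$ for all $I$. Condition on event ages for which this holds. All candidates then lie in $\mathcal N(\theta)$.

Replacing $\theta$ by its nearest net point changes each $\mu_\theta(I)$ by $O(1/N)$, so that point is retained. By (5), the candidate $\theta^\dagger$ from its cube has $\rho(\theta^\dagger)\lesssim N^{-1/2}$. When the fit of cohort $K$ is typical, $\theta^\dagger$ is not discarded, and by (5) every candidate that is not discarded has $\rho\lesssim n^{-1/3}$.

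Let $\mathcal L$ be the likelihood of the current status fits of cohorts $k_0,\ldots,K$. Passing to a statistic does not increase chi-squared divergence, so
$$
E\{\mathcal L(\theta)/\mathcal L(\theta^\dagger)\}\le\exp\{cN\rho(\theta^\dagger)^2\}.
$$
Hence, for some $z\lesssim1$, we have $\mathcal L(\theta^\dagger)\ge e^{-z}\mathcal L(\theta)$ with overwhelming probability.

Now take a candidate $\theta^*$ with $\rho\lesssim n^{-1/3}$, and write $d=d(\theta,\theta^*)$. The bound $\sigma$ in Lemma 5 tends to zero, and $\sigma^2\lesssim n^{2/3}(d^2+1/N)$ by (5). The affinity between the laws of one cohort's baseline records under $\theta$ and $\theta^*$ is at most $\exp(-cnd^2)$. It equals $\sum_v\{P_\theta(v)P_{\theta^*}(v)\}^{1/2}\alpha_v$, where $\alpha_v$ is the affinity of the conditional laws given $v$. By (F3),
$$
\sum_{v\text{ typical}}\{P_\theta(v)P_{\theta^*}(v)\}^{1/2}\le\exp\{O(\sigma^2)-cnd^2\}.
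$$
There are between $K/2$ and $K$ cohorts in $\mathcal L$. Markov's inequality for $\{\mathcal L(\theta^*)/\mathcal L(\theta)\}^{1/2}$ gives
$$
\mathrm{pr}\{\text{these fits are typical},\ \mathcal L(\theta^*)\ge e^{-z}\mathcal L(\theta)\}\le\exp(z/2+1-cNd^2).
$$
A union bound over the candidates yields $d(\theta,\check\theta)\lesssim N^{-1/2}$ with overwhelming probability. Apply (5). ∎

Call $\theta^*$ accurate if it lies in $\mathcal N(\theta)$ and satisfies the bound on $\rho$ in Lemma 6.

**LEMMA 7.** *Let $\theta^*$ be a net point chosen as a function of the sets of event ages of the $K$ cohorts. Fix a cohort, and let $\mathcal A$ be the event that $\theta^*$ is accurate and the follow-up fit of that cohort is typical. There is a function $m$ of $\mathcal T$, depending also on $\theta$, such that*
$$
\big\|\{l^{\rm LTRC}(\theta^*)-l^{\rm LTRC}(\theta)-m\}I_{\mathcal A}\big\|_\psi\lesssim n^{1/3}N^{-1/2}.
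$$

*Proof.* Write $H_i=H(Y_i)-H(C_i)$ and $G_i=G(Y_i)-G(C_i)$. Let $\tau_1<\tau_2<\cdots$ be the event ages of the cohort, with $\tau_0=0$. The quantity
$$
\sum_jS_0(\tau_j,\tilde\beta)\{G(\tau_j)-G(\tau_{j-1})\}=\sum_i(1-\delta_i)e^{\tilde\beta^{\rm T}x_i}\{G(Y_i^-)-G(C_i^-)\}
$$
is a function of $\mathcal T$, as is $\sum_j\log\{h^*(\tau_j)/h(\tau_j)\}$.

On $\mathcal A$, $\tilde\beta$ is an interior point and solves the score equation $\sum_i(1-\delta_i)\nu_ix_i=\int S_1(t,\tilde\beta)\,d\tilde H(t)$. Up to a function of $\mathcal T$, the log likelihood ratio therefore equals
$$
(\beta^*-\beta)^{\rm T}\Omega-\sum_i\varphi_i(\tilde\beta),\qquad\Omega=\int_0^1S_1(t,\tilde\beta)\,d(\tilde H-H)(t),\tag{8}
$$
where
$$
\begin{aligned}
\varphi_i(b)=(1-\delta_i)\Big[&\{e^{\beta^{*\rm T}x_i}-e^{\beta^{\rm T}x_i}-(\beta^*-\beta)^{\rm T}x_ie^{b^{\rm T}x_i}\}H_i+(e^{\beta^{*\rm T}x_i}-e^{b^{\rm T}x_i})G_i\\
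&+e^{b^{\rm T}x_i}\{G(Y_i)-G(Y_i^-)-G(C_i)+G(C_i^-)\}\Big].
\end{aligned}
$$

*The sum in* (8). Condition on the labelled $e_i$ of all cohorts, and suppose that $\theta^*$ is accurate and (f) holds. The subjects remain independent, while $\theta^*$ and the map $t\mapsto t^-$ are now fixed.

For fixed $b$ with $|b-\beta|\lesssim n^{-1/2}$, the first two terms of $\varphi_i(b)$ are $\lesssim(nN)^{-1/2}$. Applying (4), (f) and $Y_i\ge C_i$ to the third gives $\varphi_i(b)^2\lesssim\zeta_i/N$. By (F1) and (f), the conditionally centred sum has norm $\lesssim n^{1/4}N^{-1/2}$. Its conditional mean does not depend on the labels, so it is a function of $b$ and $\mathcal T$.

Rounding $\tilde\beta$ to $\mathbb G^p$ changes the sum by $O(\rho)$. By (F2), we may take a maximum over the rounded values allowed by (d). Thus, on $\mathcal A$, $\sum_i\varphi_i(\tilde\beta)$ is within $\lesssim n^{1/4}N^{-1/2}$ in norm of a function of $\mathcal T$.

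*The term $\Omega$.* It suffices to approximate $\Omega$ on $\mathcal A$ by a function of $\mathcal T$, with error $\lesssim n^{1/3}$ in norm. The integral over $(0,y]$ is at most a constant times
$$
\#\{j\ge1:\tau_j\le y\}+y\,\#\{i:C_i\le y\}.
$$
This has norm $O(ny^2)=O(n^{1/3})$.

On $(y,1]$, write $S_1(t,b)=ES_1(t,b)+D(t,b)$. The contribution of the mean function, evaluated at $b=\tilde\beta$, is a function of $\mathcal T$. Put
$$
\Xi=\sup\{|D(t,b)-D(s,b)|:\ |t-s|\le y,\ b\in[-M,M]^p\}.
$$
By Conditions 2 and 3, a subject contributes to such an increment of $S_1$ with probability $O(y)$. For fixed $(s,t,b)$, (F1) therefore gives norm $O(n^{1/3})$. Discretizing $(s,t,b)$ at mesh $1/n$ causes an error of at most a constant times one plus the largest number of entry ages, or exit ages below 1, in a cell. Hence $\|\Xi\|_\psi\lesssim n^{1/3}$ by (F2).

By (e), $\tilde H-H$ has variation $O(1)$ on $(y,1]$. Replacing $D(t,\tilde\beta)$ by its value at the preceding multiple of $y$ thus changes its integral by $O(\Xi)$. Since $D(0,b)=0$, summation by parts and (e) bound the integral of the resulting step function by $\lesssim y^{-1}n^{-1/2}\Xi\le\Xi$. This completes the proof. ∎

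### S4. *Proof of Theorem* 1

Index the candidates $\theta_j$ by their cubes, using a fixed net point for a cube with no candidate. Fix $j$ and a cohort $k$, and condition on the other cohorts.

If the event ages of cohort $k$ were independent of its baseline records, then $\theta_j$ would be independent of those records. Lemma 5 would then apply. On the event that $\theta_j$ is accurate and the fit $v$ is typical, it would bound the norm of
$$
l^{\rm CS}(\theta_j)-l^{\rm CS}(\theta)-m(v,\theta,\theta_j)
$$
by $\lesssim n^{1/3}N^{-1/2}$. This variable and this event depend only on the baseline records and the sets of event ages. By Lemma 1 and (F2), the bound holds under the true law as well. Lemma 7 gives the same bound for the other factor.

Let $\mathcal B$ be the event that all fits are typical and $\check\theta$ is an accurate candidate. It is determined by $\mathcal T$, and it has overwhelming probability by Lemmas 3 and 6. Take a maximum over the polynomially many indices $j$. We find that the log likelihood ratio of $\check\theta$ to $\theta$ in cohort $k$ equals a function of $\mathcal T$ plus a remainder $Z_k$, where
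$$
E\{I_{\mathcal B}\exp(|Z_k|/\sigma)\}\le2,\qquad\sigma\lesssim n^{1/3}N^{-1/2}.
$$

By Markov's inequality, with overwhelming probability $\mathcal B$ occurs and $E\{\exp(|Z_k|/\sigma)\mid\mathcal T\}\le\exp(\lambda^2)$ for every $k$. For such $\mathcal T$, (F2) and (F3) show that the conditional laws of cohort $k$ under $\theta$ and $\check\theta$ have affinity at least $\exp(-\lambda^c\sigma^2)$.

Under each fixed parameter the cohorts are independent given $\mathcal T$, so the affinities multiply. Consequently
$$
\|P_\theta(\cdot\mid\mathcal T)-P_{\check\theta}(\cdot\mid\mathcal T)\|^2\lesssim K\sigma^2\lesssim Kn^{2/3}/N=n^{-1/3}.
$$
The remaining values of $\mathcal T$ contribute $O(1/n)$ to the expectation. ∎

### S5. *Proofs of Theorem* 2 *and Proposition* 2

*Step* 1: *a general inequality.* Let $\omega$ index a finite subset of $\Theta$ and have prior $\Pi$. Let $\mathcal U$ be a statistic such that $\mathcal T$ equals a function of $\mathcal U$ outside an event of probability $\epsilon$. Draw $\omega'$ from $\Pi(\cdot\mid\mathcal U)$, independently of $(\omega,X)$ given $\mathcal U$. With $P$ the prior predictive law,
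$$
\begin{aligned}
E\|P_\omega(\cdot\mid\mathcal U)-P_{\omega'}(\cdot\mid\mathcal U)\|&\le2E\|P_\omega(\cdot\mid\mathcal U)-P(\cdot\mid\mathcal U)\|\\
&=2E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid\mathcal U)\|\\
&\le4E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid\mathcal T)\|+4\epsilon\\
&\le8\,\iota(\mathcal T;X)+4\epsilon.
\end{aligned}\tag{9}
$$
The two expectations in the equality are both the distance between the law of $(\omega,X)$ and its version with $\omega$ and $X$ independent given $\mathcal U$. The next inequality holds because $\Pi(\cdot\mid\mathcal U)=E\{\Pi(\cdot\mid X)\mid\mathcal U\}$. By Jensen's inequality, it approximates $\Pi(\cdot\mid X)$ with at most twice the error of any other function of $\mathcal U$. The last inequality is Proposition 1.

*Step* 2: *the prior.* Let $q=\lfloor n^{1/3}\rfloor$. Let $\Phi$ be continuous, vanish outside $(0,1)$, and have slope 1 on $(1/4,3/4)$ and slope $-1$ on the rest of $(0,1)$. Take $\omega$ uniform on $\{0,1\}^q$, $\beta=0$ and
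$$
H_\omega(t)=1+t+\frac rq\sum_{j=1}^q\omega_j\Phi(qt-j+1),\qquad r=c_1(q/N)^{1/2}.
$$
These parameters lie in $\Theta$ for small $c_1$.

Changing $\omega_j$ affects the density of a record only if its entry age, for a prevalent subject, or its exit age, for any other subject, lies in $((j-1)/q,j/q)$. This has probability $O(1/q)$, and the relative change is $O(r)$. The two laws of $X$ are therefore within $O\{(Nr^2/q)^{1/2}\}\le1/2$ when $c_1$ is small.

Since $\omega'$ is a randomized function of $X$, it follows that $\mathrm{pr}(\omega_j\ne\omega_j')\ge1/4$. Hence
$$
\mathrm{pr}(\omega\text{ and }\omega'\text{ differ in at least }q/8\text{ coordinates})\ge1/7.\tag{10}
$$

*Step* 3: *changes of the data that leave the fits unchanged.* We shall fix a large $J$ and then a small $\eta$. Until then, constants do not depend on them. Put $m=\lfloor\eta n^{2/3}\rfloor$ and $w=m/n$. In each cohort and for each $j$, take a window of $3m$ consecutive cells centred within $1/n$ of $(j-1/2)/q$. There are $Kq$ windows.

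A mover is a prevalent subject whose entry age lies in the first or last third of a window. Its entry age is $t_i$ or $t_i+2w$, with $t_i$ in the first third. Give it the sign $\xi_i=-1$ or $\xi_i=1$, respectively. Given all the data except the signs, the signs are independent. By Condition 4, their log odds are $O(w)$.

Order the movers of a window by $t_i$. Call the window balanced if the number of movers is between $m/c_2$ and $c_2m$, and all partial sums of their signs are at most $Jm^{1/2}$ in absolute value. For a suitable $c_2$, the first requirement holds with probability tending to one. The partial sums have means $O(mw)$, which are at most $m^{1/2}$ for small $\eta$. By Kolmogorov's inequality, the second requirement then fails with conditional probability $O(J^{-2})$.

Restrict attention to $b\in\mathbb G^p$ with $|b|\le A_1n^{-1/3}$. Define $\bar\Gamma_{a,b}$ like $\Gamma_{a,b}$, but count each mover in a balanced window with weight $1/2$ at each of its two possible ages. The two functions agree outside the balanced windows. Inside one, their difference is the sum of $-\xi_ig_i(a,b)/2$ over an initial or final run of its movers. For a mover, $g_i(a,b)=\dot\ell(1,a)+O(n^{-1/3})$. Therefore
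$$
\sup_t|\Gamma_{a,b}(t)-\bar\Gamma_{a,b}(t)|\le\Delta,\qquad\Delta=c_3Jm^{1/2}.\tag{11}
$$

Call a balanced window free if $\bar\Gamma_{a,b}(t)>\min\bar\Gamma_{a,b}+2\Delta$ at every grid point $t$ of its closure, for all $a$ and all such $b$. Minima are over grid points.

Change the signs in the free windows in any way that keeps them balanced. This leaves $\bar\Gamma$, and hence the set of free windows, unchanged. It therefore defines an equivalence relation on data sets. Let $\mathcal U$ be the class of $X$.

By (11), for no member of a class does a minimizer of $\Gamma_{a,b}$ lie in a free window. Outside the free windows, $\Gamma_{a,b}$ is the same for all members. By Lemma 2, the smallest maximizer at each $b$ is thus the same throughout the class, and it is constant on each free window. Its likelihood is then also the same throughout the class.

So the current status fit computed under the restriction $|b|\le A_1n^{-1/3}$ is a function of $\mathcal U$. By Lemma 3(a), it equals the unrestricted fit in all cohorts with overwhelming probability. The follow-up fits do not involve prevalent subjects. Thus (9) applies with $\epsilon=O(1/n)$.

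*Step* 4: *most windows are free.* Attach to a window two flanking intervals, each of length $\eta^{1/2}n^{-1/3}$. Let $a_0$ be the value of $\log H_\omega$ at its centre. Put
$$
\upsilon_i=\dot\ell\{\delta_i,\log H_\omega(C_i)\},\qquad W(t)=\sum_{C_i\le t}\upsilon_i.
$$
Given the entry ages, the $\upsilon_i$ are independent, centred and bounded, with variances bounded below.

For subjects in the window or its flanks, concavity gives $g_i(a,b)\le\upsilon_i+O(n^{-1/3})$ if $a\ge a_0$, and $g_i(a,b)\ge\upsilon_i-O(n^{-1/3})$ if $a<a_0$. With probability tending to one, there are $O(\eta^{1/2}n^{2/3})$ such subjects. Then, for $t$ in the window,
$$
\Gamma_{a,b}(t)-\Gamma_{a,b}(t')\ge W(t)-W(t')-O(m^{1/2}).\tag{12}
$$
Here $t'$ is any point of the right flank if $a\ge a_0$, and any point of the left flank if $a<a_0$.

By Kolmogorov's inequality, the oscillation of $W$ over the window exceeds $Jm^{1/2}$ with probability $O(J^{-2})$. With probability tending to one, the increment of $W$ over each flank has conditional variance at least $c\eta^{-1/2}m$. Fix a constant $c_4$. By the invariance principle and the reflection principle, $W$ falls at least $c_4Jm^{1/2}$ below its value at the adjacent end of the window, somewhere in each flank, except with probability $O(J\eta^{1/4})+o(1)$. Restricting to grid points changes this fall by $o_p(m^{1/2})$.

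For $c_4$ large, (12) then gives $\Gamma_{a,b}(t)>\min\Gamma_{a,b}+4\Delta$ throughout the window, for all $a$ and $b$. By (11), a balanced window with this property is free.

A window thus fails to be free with probability $O(J^{-2}+J\eta^{1/4})+o(1)$. Fix $J$ and $\eta$ so that this is at most $1/224$, and so that the conditional probability $O(J^{-2})$ in Step 3 is at most $1/2$. By Markov's inequality, more than $Kq/16$ windows fail to be free with probability at most $1/14$. Together with (10), this shows that, with probability at least $1/14$, at least $Kq/16$ free windows have an index $j$ with $\omega_j\ne\omega_j'$.

*Step* 5: *separation of the conditional laws.* Given $\mathcal U$, the sign vectors of the free windows are independent. Each consists of independent signs conditioned on an event of probability at least $1/2$.

The derivative of $\log(1-e^{-H})$ is $h/(e^H-1)$. In a window with $\omega_j\ne\omega_j'$, the log odds of $\xi_i$ under $\omega'$ and $\omega$ therefore differ by an amount $\gamma_i$ with $|\gamma_i|\asymp wr$. Up to a constant, the window contributes $V=\sum_i\gamma_i\xi_i/2$ to the conditional log likelihood ratio. Windows with $\omega_j=\omega_j'$ contribute nothing.

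As $\eta$ is fixed, $mw^2\asymp1$. Before conditioning on balance, the Berry–Esseen theorem shows that $V$ gives probability at most $1/4$ to every interval of length $cr$, for small $c$. Its third absolute central moment is $O(r^3)$. Conditioning multiplies probabilities by at most 2. Hence the conditional variance of $V$ is of exact order $r^2$, and its third absolute central moment remains $O(r^3)$.

Now apply the Berry–Esseen theorem across windows, on the event found in Step 4. Whatever its centring, the conditional log likelihood ratio $Z$ satisfies $|Z|\ge c(Kq)^{1/2}r$ with probability at least $1/2$. Therefore
$$
\|P_\omega(\cdot\mid\mathcal U)-P_{\omega'}(\cdot\mid\mathcal U)\|=\tfrac12E_\omega\big(|e^Z-1|\ \big|\ \mathcal U\big)\ge c\min\{1,(Kq)^{1/2}r\}.\tag{13}
$$
Here $(Kq)^{1/2}r=c_1qn^{-1/2}\asymp n^{-1/6}$. Substituting (13) into (9) proves both assertions of Theorem 2. ∎

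*Proof of Proposition* 2. For (i), repeat Steps 1–5 with only the baseline records as data, and with $r=c_1(q^3/N)^{1/2}\le c_1$. Changing $\omega_j$ now changes the density of a record by a relative amount $O(r/q)$, on a set of probability $O(1/q)$. So (10) still holds. Steps 3–5 are unchanged, and now $(Kq)^{1/2}r\to\infty$. The claim follows from (9) and (13).

For (ii), take $\beta=0$ and the uniform prior on the two functions $H(t)=1+t$ and $H(t)=1+t+c_1N^{-1/2}$. For small $c_1$, the two laws of $X$ are within $1/2$, so $\mathrm{pr}(\omega\ne\omega')\ge1/4$. Let $\mathcal U$ consist of the records with $\delta=0$, which determine the follow-up fits.

Given $\mathcal U$, the prevalent records are independent and identically distributed, and there are at least $cN$ of them with probability tending to one. Their common density is proportional to the design density times $1-e^{-H(C)}$. Since $1/(e^{1+t}-1)$ is not constant, the squared Hellinger distance between its two versions is of exact order $1/N$. The two conditional laws are therefore separated by a constant, and (9) gives the claim. ∎
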